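# A SHORT PROOF OF SHARP ADAPTIVITY FOR THE SHAPE OF A PERIODIC SIGNAL WITH ESTIMATED PERIOD

Claude

*Autonomous unpublished manuscript*

A periodic signal of unknown period and shape is observed in Gaussian white noise during a time $T$. Castillo, Lévy-Leduc and Matias proved that blockwise Stein shrinkage, computed at a sufficiently accurate estimate of the period, adaptively attains Pinsker's constant on Sobolev classes satisfying boundedness and identifiability conditions. The period may range between the orders $1/T$ and $\log T$. We give a short, self-contained proof for the same estimator. The shrinkage map is 2-Lipschitz, so the plug-in is controlled by one second moment, which we bound by elementary means. The proof covers any smoothness $\beta>3/2$, instead of $\beta\ge2$. It allows the period estimator to be inaccurate with probability $O(1/T)$, uniformly in the parameters, instead of $o(T^{-p})$ with $p>23/5$.

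Key words: unknown period, plug-in, blockwise Stein shrinkage, Pinsker's constant, Lipschitz map.

2020 Mathematics Subject Classification: 62G05, 62G20, 62C20.

## 1. Introduction

Suppose that one path of

$$(1)\qquad dX_t=f(t/\theta)\,dt+dW_t,\qquad t\in I=[-T/2,T/2],$$

is recorded, where $W$ is a standard Brownian motion. Both the period $\theta>0$ and the real 1-periodic function $f$ are unknown. We write $\|\cdot\|$ for the norm of $\mathbb L_2([0,1])$, put $e_k(x)=e^{2i\pi kx}$, and expand $f=\sum_{k\in\mathbb Z}c_ke_k$. The problem is to estimate $f$ in this norm as $T\to\infty$.

For known $\theta$, Pinsker [9] found the exact asymptotics of the minimax risk on the Sobolev balls

$$W(\beta,L)=\Big\{f:\ \sum_{k\in\mathbb Z}|2\pi k|^{2\beta}|c_k|^2\le L\Big\}.$$

Efromovich and Pinsker [5] attained this risk without knowing $\beta$ and $L$. Cavalier and Tsybakov [3] did so by Stein shrinkage on weakly geometric blocks (see also [4] and [13], Chapter 3).

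For unknown $\theta$, efficient estimators of the period are due to Golubev [6] and Castillo [1]. In a regression model, Hall, Reimann and Rice [7] showed that estimating the period leaves kernel estimators of the shape unaffected to first order. Serra [10] has recently obtained posterior contraction rates for the frequency and the shape, those for the shape being minimax up to logarithmic factors.

The exact constant in model (1) is the subject of Castillo, Lévy-Leduc and Matias [2]. Given an estimator $\hat\theta_T$, they form

$$(2)\qquad z_k=\frac1T\int_I e^{-2i\pi kt/\hat\theta_T}\,dX_t ,$$

where the integral is defined path by path through integration by parts. Their main result ([2], Theorem 4) is that blockwise Stein shrinkage of the $z_k$ is sharp minimax adaptive. To our knowledge, theirs is the only proof of this theorem so far.

That proof compares the $z_k$ with an unobserved Gaussian sequence $(y_k)$ and bounds the difference between the two systems of Stein weights. This requires negative moments of Gaussian norms, volumes of balls, Stirling's formula, and second and fourth moments of $z-y$ on every block. These last moments come from a cardinal sine expansion and an exponential maximal inequality. The oracle inequality of [3] and Pinsker's theorem are then quoted.

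We keep the sequence $y$ of [2] and replace the comparison by three observations.

- The Stein weights are sensitive to the data, but the *shrunken vector* is a 2-Lipschitz function of the data, whatever the blocks. So only $\mathbb E\|z-y\|^2$ is needed.
- The signal part of $z$ consists of the Fourier coefficients of the signal folded at the period $\hat\theta_T$. The folded signal is uniformly close to $f$ when $\hat\theta_T$ is accurate.
- The noise part of $z$ is a smooth function of the frequency $1/\hat\theta_T$, and it suffices to integrate its derivative.

We also prove what is needed from the known-period theory, so that the only outside tools are Stein's identity and Girsanov's formula.

The individual ingredients are classical, and our contribution is their use for the plug-in. Folding is standard in the study of variable stars (see [7]). Bounding a supremum by the integral of a derivative also underlies the maximal inequality from [6] used in [2]. The risk bound in Lemma 1 is known (compare [4], Theorem 5), and we derive it as Tibshirani and Rosset do ([12], Section 3.1). The lower bound is Pinsker's Gaussian prior argument, with the prior centred at a nonzero function as in [1].

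Section 2 describes the estimator and states the theorem. Section 3 contains the proofs.

## 2. Estimation Procedure

### 2.1. MAIN ASSUMPTIONS

*Assumptions on $f$.* Fix $\beta>3/2$, $L>0$, $M>0$ and $0<h<1$. As in [2], let $\mathcal F(h,M)$ be the set of functions such that

$$\sum_{k\in\mathbb Z}|c_k|\le M\qquad\text{and}\qquad\sum_{k\ne0}|c_{rk}|^2\le(1-h)\sum_{k\ne0}|c_k|^2\quad\text{for all integers }r\ge2 .$$

(For $h\ge1$, only trigonometric polynomials of degree at most one would remain.) Let $a\ge0$ satisfy $2a<M$ and $L_a:=L-2(2\pi)^{2\beta}a^2>0$. We assume

**(F)** $\quad f\in\Sigma_a:=\mathcal F(h,M)\cap W(\beta,L)\cap\{|c_1|\ge a\}$.

The setting of [2] is $a=0$, where $L_0=L$. Remark 2 explains why we also allow $a>0$.

*Assumptions on $\theta$.* The period lies in $[\alpha_T,\beta_T]$, where

**(P1)** $\quad\alpha_T\to0$ and $1/\alpha_T=O(T)$,

**(P2)** $\quad\beta_T\to\infty$ and $\beta_T=O(\log T)$.

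*Assumptions on $\hat\theta_T$.* The estimator takes its values in $[\alpha_T,\beta_T]$. For some constant $K>0$, the event

$$A=\big\{|\hat\theta_T-\theta|\le K\theta^2T^{-3/2}\sqrt{\log T}\big\}$$

satisfies

**(C)** $\quad\mathbb P_{\theta,f}(A^c)=O(1/T)$, uniformly in $\theta\in[\alpha_T,\beta_T]$ and $f\in\Sigma_a$.

In [2], this probability must be $o(T^{-p})$ for some $p>23/5$. The uniformity and the range of $\hat\theta_T$ are used there tacitly (see the proof of Lemma 4 in [2]). The range can always be enforced by truncation, which preserves (C).

### 2.2. STEIN'S BLOCKWISE PROCEDURE

2.2.1. *The blocks.* Put $N=\lfloor T^{1/4}\rfloor$, $\rho=1/\log T$ and $t_j=\lceil\log T\rceil(1+\rho)^{j-1}$. Cut $\{1,\dots,N\}$ from left to right into intervals $B_1^+,\dots,B_J^+$ of lengths $\lfloor t_j\rfloor$, shortening the last one if necessary. Let $B_j=B_j^+\cup(-B_j^+)$, with $0$ added to $B_1$. These are the blocks of [2].

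Let $b_j=\min_{k\in B_j}|k|$. Since $t_i\le2\lfloor t_i\rfloor$, we have $(1+\rho)^{J-2}\le2N$ and $t_j=t_1+\rho\sum_{i<j}t_i\le t_1+2\rho b_j$. Hence

$$(3)\qquad J=O(\log^2T),\qquad\text{and}\qquad |k|-b_j\le t_1+2\rho b_j\quad\text{for }k\in B_j .$$

2.2.2. *The estimator.* Let $H$ be the Euclidean space of real trigonometric polynomials of degree at most $N$, and let $\Pi$ be the orthogonal projection onto $H$. Let $\Pi_j$ be the projection onto the subspace with frequencies in $B_j$. The real dimension of this subspace is the cardinality $|B_j|$.

Since $z_{-k}=\overline{z_k}$, the function $z=\sum_{|k|\le N}z_ke_k$ belongs to $H$. The estimator of [2] is

$$(4)\qquad\tilde f_T=S(z),\qquad\text{where}\qquad S(u)=\sum_{j=1}^J\Big(1-\frac{|B_j|}{T\|\Pi_ju\|^2}\Big)_+\Pi_ju .$$

A term with $\Pi_ju=0$ is read as zero. The map $S$ does not depend on $\beta,L,h,M$ or $a$.

**Theorem 1** (sharp minimax adaptivity). *Under* (F), (P1), (P2) *and* (C), *for any $\beta>3/2$ and $L>0$,*

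$$\begin{aligned}&\lim_{T\to\infty}\ \sup_{\theta\in[\alpha_T,\beta_T]}\ \sup_{f\in\Sigma_a}T^{\frac{2\beta}{2\beta+1}}\,\mathbb E_{\theta,f}\|\tilde f_T-f\|^2\\&\qquad=\lim_{T\to\infty}\ \inf_{f_T}\ \sup_{\theta\in[\alpha_T,\beta_T]}\ \sup_{f\in\Sigma_a}T^{\frac{2\beta}{2\beta+1}}\,\mathbb E_{\theta,f}\|f_T-f\|^2=C^*,\end{aligned}$$

*where $f_T$ ranges over all estimators in model* (1) *and $C^*$ is Pinsker's constant*

$$C^*=[L_a(2\beta+1)]^{\frac1{2\beta+1}}\Big(\frac{\beta}{\pi(\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}}.$$

Theorem 4 of [2] follows by taking $a=0$ and $\beta\ge2$.

**Remark 2.** The class $\Sigma_0$ used in [2] contains constant functions, for which the data carry no information on $\theta$. An actual estimator can therefore satisfy (C) only on part of $\Sigma_0$. This does not affect either half of the proof: the upper bound (8) below applies on any set of parameters where (C) holds, and the lower bound does not use (C). For $a>0$ and $\beta\ge2$, the estimator of [1] with projection weights satisfies (C) on all of $\Sigma_a$ ([1], Section 3.1 and Lemma 11).

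## 3. Proofs

Throughout, $T$ is large. The constants $C$ and all terms $O(\cdot)$ and $o(\cdot)$ are uniform in $\theta$ and $f$. Define a bandwidth $m$ and a rate $r_T$ by

$$(5)\qquad\frac{L_a}{(2\pi m)^{2\beta}}=\frac{2m}T\int_0^1x^\beta(1-x^\beta)\,dx,\qquad r_T=\frac{2m}T\int_0^1(1-x^\beta)\,dx .$$

Computing the integrals gives

$$(2\pi m)^{2\beta+1}=\frac{\pi(\beta+1)(2\beta+1)}{\beta}L_aT,\qquad r_T=C^*T^{-\frac{2\beta}{2\beta+1}}.$$

In particular $m\le N$, because $\beta>3/2$.

### 3.1. PROOF OF THEOREM 1: UPPER BOUND

We use two lemmas, which are proved in 3.1.1 and 3.1.2.

**Lemma 1.** *Let $\sigma>0$, $s=d\sigma^2$ and $S_0(x)=(1-s/|x|^2)_+\,x$ for $x\in\mathbb R^d$. Then $S_0$ is 2-Lipschitz. If $Y\sim\mathcal N(c,\sigma^2\mathrm{Id})$, then for every $\mu\in[0,1]$,*

$$\mathbb E|S_0(Y)-c|^2\le\mu^2|c|^2+(1-\mu)^2d\sigma^2+4\sigma^2 .$$

**Lemma 2.** *Assume* (F), (P1), (P2) *and $\hat\theta_T\in[\alpha_T,\beta_T]$. There is a Gaussian vector $y$ in $H$, with mean $\Pi f$ and covariance $T^{-1}\mathrm{Id}$, such that*

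$$\mathbb E\|z-y\|^2\le C\Big(\frac{\log T}T+\mathbb P(A^c)\Big).$$

The blocks are orthogonal, so $S$ is 2-Lipschitz by Lemma 1. Therefore

$$(6)\qquad\|\tilde f_T-f\|\le\|S(y)-f\|+2\|z-y\| .$$

For the first term, apply Lemma 1 on each block with $\sigma^2=1/T$ and $\mu_j=\min\{1,(b_j/m)^\beta\}$:

$$(7)\qquad\mathbb E\|S(y)-f\|^2\le\Big[\sum_j\mu_j^2\|\Pi_jf\|^2+\sum_{|k|>N}|c_k|^2\Big]+\frac1T\sum_j|B_j|(1-\mu_j)^2+\frac{4J}T .$$

We have $\mu_1=0$, $\mu_j\le|k/m|^\beta$ for $k\in B_j$, and $m\le N$. So the bracket is at most

$$\sum_{|k|\ge2}|k/m|^{2\beta}|c_k|^2\le\frac{L_a}{(2\pi m)^{2\beta}}=\frac{2m}T\int_0^1x^\beta(1-x^\beta)\,dx .$$

Only blocks with $b_j<m$ contribute to the next sum in (7). For $k$ in such a block, (3) gives $b_j\ge(|k|-w)_+$, where $w=t_1+2\rho m=o(m)$. Comparing a monotone sum with an integral, we get

$$\sum_j|B_j|(1-\mu_j)^2\le\sum_{k\in\mathbb Z}\Big(1-\frac{(|k|-w)_+^\beta}{m^\beta}\Big)_+^2\le1+2w+2m\int_0^1(1-x^\beta)^2dx .$$

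The two integrands add up to $1-x^\beta$, and $J=o(m)$. Thus (7) is at most $r_T(1+o(1))$. By (6) and Lemma 2,

$$(8)\qquad\big(\mathbb E\|\tilde f_T-f\|^2\big)^{1/2}\le r_T^{1/2}(1+o(1))+C\Big(\frac{\log T}T+\mathbb P(A^c)\Big)^{1/2}.$$

Under (C), the last term is $o(r_T^{1/2})$. This proves the upper bound. $\square$

3.1.1. *Proof of Lemma* 1. Write $S_0(x)=x-g(x)$, where $g(x)=\hat\mu(x)x$ and $\hat\mu(x)=\min\{1,s/|x|^2\}$. The map $g$ is continuous. Its Jacobian matrix is $\mathrm{Id}$ for $|x|^2<s$, and

$$\hat\mu(x)\Big(\mathrm{Id}-\frac{2xx^\top}{|x|^2}\Big)\qquad\text{for }|x|^2>s .$$

The latter is a reflection multiplied by a number in $[0,1]$. Integrating along segments shows that $g$ is 1-Lipschitz, so $S_0$ is 2-Lipschitz. Taking traces gives $\operatorname{div}g\ge d\hat\mu-2$ almost everywhere.

Stein's identity [11] states that $\mathbb E\langle Y-c,g(Y)\rangle=\sigma^2\,\mathbb E\operatorname{div}g(Y)$ for Lipschitz $g$. Expanding the square, we obtain

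$$\mathbb E|S_0(Y)-c|^2\le s+\mathbb E\big[\hat\mu(Y)^2|Y|^2-2s\hat\mu(Y)\big]+4\sigma^2 .$$

Now $\hat\mu(Y)$ minimizes $\mu^2|Y|^2-2s\mu$ over $\mu\in[0,1]$. We may therefore replace it by any fixed $\mu$, and $\mathbb E|Y|^2=|c|^2+s$ gives the claim. $\square$

3.1.2. *Proof of Lemma* 2. We work with the frequencies $\nu=1/\theta$ and $\hat\nu=1/\hat\theta_T$. On $A$ we have $\hat\theta_T\ge\theta/2$ by (P2), and hence

$$|\hat\nu-\nu|\le\delta:=2KT^{-3/2}\sqrt{\log T}.$$

Split $z=\gamma(\hat\nu)+\eta(\hat\nu)$, where $\gamma(v),\eta(v)\in H$ have the Fourier coefficients

$$\gamma_k(v)=\frac1T\int_Ie^{-2i\pi kvt}f(\nu t)\,dt,\qquad\eta_k(v)=\frac1T\int_Ie^{-2i\pi kvt}\,dW_t,\qquad|k|\le N .$$

Let $T'=\theta\lfloor T/\theta\rfloor$ and $I'=[-T'/2,T'/2]$. Following [2], put $y=\Pi f+\xi$, where

$$\xi_k=\frac1{\sqrt{TT'}}\int_{I'}e^{-2i\pi k\nu t}\,dW_t,\qquad|k|\le N .$$

The interval $I'$ consists of whole periods. So for $u\in H$, the variable $\langle\xi,u\rangle=(TT')^{-1/2}\int_{I'}u(\nu t)\,dW_t$ is $\mathcal N(0,\|u\|^2/T)$, and $y$ has the required law. We bound the three terms of

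$$z-y=[\gamma(\hat\nu)-\Pi f]+[\eta(\hat\nu)-\eta(\nu)]+[\eta(\nu)-\xi].$$

*The signal.* Let $v\ge1/\beta_T$. The substitution $vt=x+l$, with $x\in[0,1)$ and $l\in\mathbb Z$, shows that $\gamma(v)=\Pi F_v$, where $F_v$ is the folded signal

$$F_v(x)=\frac1{vT}\sum_{t\in I:\ vt\in x+\mathbb Z}f(\nu t).$$

The number of terms differs from $vT\ge1$ by at most one, and $f(vt)=f(x)$ for each of them. Since $\|f\|_\infty\le M$,

$$\|\gamma(v)-\Pi f\|\le\|F_v-f\|_\infty\le2\sup_{t\in I}|f(\nu t)-f(vt)|+\frac{M\beta_T}T .$$

As $\beta>3/2$, the Cauchy–Schwarz inequality gives $\|f'\|_\infty\le\sum_k|2\pi kc_k|\le C$. At $v=\hat\nu$, the supremum is thus at most $CT\delta$ on $A$, and it is always at most $2M$. By (P2),

$$(9)\qquad\mathbb E\|\gamma(\hat\nu)-\Pi f\|^2\le C\Big(\frac{\log T}T+\mathbb P(A^c)\Big).$$

*The noise.* Let $D(v)=\eta(v)-\eta(\nu)$ for $v\in\mathbb R$. The pathwise definition of the integral shows that $D$ is smooth and can be differentiated under the integral sign. For fixed $v$, the integrals are Wiener integrals. So $D(v)$ and $D'(v)$ are centred Gaussian vectors, with

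$$\mathbb E\|D(v)\|^2\le\frac{CN}T,\qquad\mathbb E\|D'(v)\|^2=\sum_{|k|\le N}\frac{\pi^2k^2T}3\le C(NT)^2\frac NT .$$

For $q\ge2$, any centred Gaussian vector $U$ satisfies $\mathbb E\|U\|^q\le C_q(\mathbb E\|U\|^2)^{q/2}$, by Minkowski's inequality applied to $\sum_iU_i^2$. Let $V$ be a deterministic interval containing $\nu$. Since $D(\nu)=0$, integrating the derivative of $\|D\|^q$ and using Hölder's inequality gives

$$(10)\qquad\mathbb E\sup_V\|D\|^q\le q\int_V\mathbb E\big[\|D(v)\|^{q-1}\|D'(v)\|\big]\,dv\le C_q\,|V|\,NT\Big(\frac NT\Big)^{q/2}.$$

Using $x^2\le1+x^{10}$ on $A^c$, we have

$$\|D(\hat\nu)\|^2\le\sup_{[\nu-\delta,\nu+\delta]}\|D\|^2+\mathbf 1_{A^c}+\sup_{[0,1/\alpha_T]}\|D\|^{10}.$$

Apply (10) with $q=2$ and with $q=10$. By (P1) and $N\le T^{1/4}$,

$$(11)\qquad\mathbb E\|D(\hat\nu)\|^2\le C\delta N^2+\mathbb P(A^c)+\frac{CN^6}{T^3}\le\frac{C\sqrt{\log T}}T+\mathbb P(A^c).$$

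*The ends of the window.* By the Itô isometry,

$$(12)\qquad\begin{aligned}\mathbb E\|\eta(\nu)-\xi\|^2&=(2N+1)\int\Big(\frac{\mathbf 1_I}T-\frac{\mathbf 1_{I'}}{\sqrt{TT'}}\Big)^2dt\\&=\frac{2(2N+1)}T\Big(1-\sqrt{T'/T}\Big)\le\frac{CN\beta_T}{T^2}\le\frac CT .\end{aligned}$$

The lemma follows from (9), (11) and (12). $\square$

### 3.2. PROOF OF THEOREM 1: LOWER BOUND

The minimax risk can only decrease if we fix $\theta=1$ and observe $X$ on the longer interval $[-n/2,n/2]$, where $n=\lceil T\rceil$. Fix $\varepsilon\in(0,1)$; the constants may now depend on it. For $k\ge1$, put $\varphi_k(x)=\sqrt2\cos2\pi kx$ and $\varphi_{-k}(x)=\sqrt2\sin2\pi kx$. We consider the functions $f=f_0+g$, where

$$f_0(x)=2\Big(a+\frac1{\log T}\Big)\cos2\pi x,\qquad g=\sum g_k\varphi_k .$$

All sums in this subsection run over $\varepsilon m\le|k|<m$. Let $G$ be the compact convex set of those $g$ for which

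$$Q(g):=\sum|2\pi k|^{2\beta}g_k^2\le(1-\varepsilon/2)L_a .$$

On $G$ we have $\|g\|^2\le L_a(2\pi\varepsilon m)^{-2\beta}=O(r_T)$, and hence $\sum|g_k|=O(\sqrt{mr_T})=o(1)$. So $f_0+g$ lies in $W(\beta,L)$, and the moduli of its Fourier coefficients sum to $2a+o(1)\le M$. Its energy at the nonzero multiples of any $r\ge2$ is at most $\|g\|^2\le(1-h)\|f_0\|^2$. Thus $f_0+G\subset\Sigma_a$.

Now draw the $g_k$ independently from $\mathcal N(0,\sigma_k^2)$, where

$$\sigma_k^2=\frac{1-\varepsilon}n\big(|m/k|^\beta-1\big).$$

By (5) and convergence of Riemann sums, $\mathbb EQ(g)\le(1-\varepsilon)L_a+o(1)$. Moreover, $Q(g)$ is a sum of at most $2m$ independent terms, each of standard deviation $O(m^{2\beta}/T)=O(1/m)$. Chebyshev's inequality gives $\mathbb P(g\notin G)\to0$.

By Girsanov's formula ([8], Appendix II), the likelihood of $g$ is proportional to $\exp\{-\frac n2\sum(Y_k-g_k)^2\}$, where $Y_k=n^{-1}\int_{-n/2}^{n/2}\varphi_k\,dX$. The posterior variance of $g_k$ is therefore $\sigma_k^2/(1+n\sigma_k^2)$. Since $1+n\sigma_k^2\le|m/k|^\beta$, every estimator $\hat g$ satisfies

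$$(13)\qquad\mathbb E\|\hat g-g\|^2\ge\frac{1-\varepsilon}n\sum\big(1-|k/m|^\beta\big)=(1-\varepsilon)\frac{2m}T\int_\varepsilon^1(1-x^\beta)\,dx+o(r_T),$$

where $\mathbb E$ averages over both the prior and the noise.

Given an estimator $f_T$, let $\hat g$ be the projection of $f_T-f_0$ onto $G$. Projection does not increase the distance to points of $G$, so

$$\begin{aligned}\sup_{f\in\Sigma_a}\mathbb E_{1,f}\|f_T-f\|^2&\ge\mathbb E\big[\|\hat g-g\|^2\mathbf 1_{g\in G}\big]\\&\ge\mathbb E\|\hat g-g\|^2-\big(\mathbb E\|\hat g-g\|^4\big)^{1/2}\,\mathbb P(g\notin G)^{1/2}.\end{aligned}$$

Here $\|\hat g\|^2=O(r_T)$ and $\mathbb E\|g\|^4\le3(\sum\sigma_k^2)^2=O(r_T^2)$. The subtracted term is thus $o(r_T)$, uniformly in $f_T$. Insert (13), divide by $r_T$, and let $T\to\infty$ and then $\varepsilon\to0$. This shows that the minimax risk is at least $r_T(1+o(1))$, and Theorem 1 follows. $\square$

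### 3.3. ADDITIONAL COMMENTS

*Linear estimators.* Take $a=0$ and Pinsker's weights $q_k=(1-|k/m'|^\beta)_+$, with any bandwidth $m'\sim m$. Multiplication of the Fourier coefficients by $q_k$ is 1-Lipschitz on $H$. Applied to $y$, it has risk at most $L(2\pi m')^{-2\beta}+T^{-1}\sum_kq_k^2=r_T(1+o(1))$. So (8) also holds for $\sum_kq_kz_ke_k$, which gives the non-adaptive result of [2] (Theorem 3 there).

*The exponent in* (C). If randomized estimators of $\theta$ are allowed, no exponent $p<1$ suffices for all $\beta$. Take $a>0$, and $\beta\ge2$ with $2\beta/(2\beta+1)>p$. Start from an estimator satisfying (C) and, independently of the data, replace it by $1$ with probability $T^{-p}$. Then $\mathbb P(A^c)=O(T^{-p})$. Let $\theta=2$ and $f(x)=2a\cos2\pi x$. Given the replacement, each $z_k$ has mean $O(1/T)$ and variance $1/T$, so $\|\tilde f_T\|\le\|z\|\to0$ in mean square. The risk is then at least $(2a^2+o(1))T^{-p}$, which is of larger order than $r_T$.
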